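# Decision Trees in Explainable Information Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A signaling policy given by a decision tree comes with its own explanation: the designer announces the path that the state took. Chen, Lin, Tang and Tucker-Foltz showed that, in linear information design with an $m$-dimensional state, convex partitions secure a $1/(m+1)$ fraction of the optimal utility, whatever the number $K$ of signals. We ask what decision trees secure. We consider trees whose nodes select the highest of at most $r$ affine scores, so that $r=2$ gives hyperplane splits.

Over all continuous priors, for $m\ge5$ and $K\ge r(m+1)$, the price of explainability (PoE) of such trees is exactly $r/K$. A tree with $2r$ leaves achieves this ratio, and larger trees do not improve the worst case. For $m\in\{3,4\}$, the PoE of hyperplane trees is at most $8/\sqrt K$. Under the uniform prior the dependence on $K$ disappears: for $K\ge2m+1$, even axis-aligned trees have PoE $2^{-\Theta(m)}$. The previous guarantee was $m^{-\Theta(m)}$, and it was for the larger class of rectangular partitions.

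## 1 Introduction

In information design (Kamenica and Gentzkow, 2011), a designer commits to a policy that maps a state to a signal, and a receiver acts on her posterior belief. Optimal policies may randomize or pool distant states, which makes them hard to justify. Chen et al. (2025) therefore introduced the *price of explainability*, the worst-case fraction of the optimal utility that survives a restriction to simple policies.

Their notion of simplicity is motivated by decision trees. For a one-dimensional state, trees are the same as interval partitions, and the price is $1/2$. In higher dimensions they study convex partitions and rectangular partitions, neither of which need come from a tree. The difference matters in persuasion, because an explanation is itself information.

**Example 1.1.** A student has three independent skills, each uniform on $[0,1]$. An employer hires if the highest expected skill is at least $3/4$ and the lowest is at least $1/3$. The school reports which skill is strongest. This is a convex partition. Each report has posterior mean $(3/4,3/8,3/8)$ up to order, so every student is hired.

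Now suppose the school must publish a flowchart and disclose each student's path. It compares skills 1 and 2, and then compares the winner with skill 3. The report "skill 3" now appears at two leaves, with posterior means $(1/2,1/4,3/4)$ and $(1/4,1/2,3/4)$. The employer rejects both, and the hiring rate falls to $2/3$.

The school could of course design another tree, with other cuts and more leaves. We ask how much of the optimal utility the *best* tree is guaranteed to recover.

### 1.1 Our Contributions

**Overview of Results.** We study $r$-way trees, in which each node selects the highest of at most $r$ affine scores. The benchmark is the best unrestricted policy with $K$ signals.

1. *General priors.* For $m\ge5$ and $K\ge r(m+1)$, the PoE is exactly $r/K$ (Theorem 3.1). So the guarantee $1/(m+1)$ of convex partitions holds for trees at $K=r(m+1)$ and decays from there on. Depth does not compensate for limited branching. In particular, no hyperplane tree has a better worst case than a tree of depth two. For $m\ge6$ there are instances with binary utility in which a convex partition persuades with probability $1$, while every hyperplane tree persuades with probability at most $(2+\varepsilon)/K$.

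2. *Dimensions three and four.* Here the PoE of hyperplane trees is at most $8/\sqrt K$ (Theorem 3.2). Thus they have no guarantee independent of $K$ in any dimension $m\ge3$.

3. *Uniform prior.* For $K\ge2m+1$, axis-aligned trees have PoE at least $8^{-m}/(4m+2)$. For $K\ge 2^m$, even rectangular partitions have PoE at most $(2/3)^m$ (Theorem 4.1). The previous bounds for rectangular partitions were a guarantee smaller than $(m+1)^{-(m+1)}$ and an upper bound of $O(\sqrt m\,(2/e)^m)$ (Chen et al., 2025, Theorems 4.2 and 4.3).

**Overview of Techniques.** For the upper bounds it is not enough to exhibit convex cells that hyperplanes cannot separate. The designer need not keep any cell intact, and may produce the same posterior means from other states.

We prevent this with configurations that we call *frames*. A frame consists of $K$ finite point sets, which can be weighted so that a valuable signal needs every point of one set. Any family that can be peeled off one set at a time is a frame. More importantly, two such families placed in skew affine subspaces form a frame even when their peeling orders disagree.

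We then take a planar family in which, of any three sets, only the first can be cut away from the other two. We join it to a copy of itself in reverse order. The result lies in $\mathbb R^5$, and in it no set can be cut away from two others.

For the uniform prior, we use product grids that become finer toward the boundary of the cube. Jensen's inequality limits the value that any policy can collect in one grid box.

### 1.2 Additional Related Work

**Explainable information design.** Bacchiocchi et al. (2026) determine the PoE for the one-dimensional uniform prior at every $K\ge2$. In higher dimensions, the convex structure of optimal policies is due to Dworczak and Kolotilin (2024) and Kleiner et al. (2025). Whitmeyer (2026) shows that the most informative policies with a given number of signals are hierarchical power diagrams. In our terms these are trees with unbounded branching, and we quantify the cost of bounding it. Our Lemma 3.1 combines his recursive argument with the perturbation argument of Kleiner et al.

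**Explainable clustering.** Decision trees are the standard model of explainability in clustering (Moshkovitz et al., 2020). There the cost varies gradually with the location of the cuts, and axis-aligned trees lose only a logarithmic factor for $k$-medians (see Gupta et al., 2023).

**Separating convex sets.** Tverberg (1979) presents large families of disjoint convex sets that resist separation by hyperplanes. Our planar family is a variant of an example of Villanger reported there. Pach and Tardos (2000) show that recursive straight cuts may be unable to save a constant fraction of a planar family. In these problems the sets to be saved are given in advance.

## 2 Preliminaries

**The environment.** The state $\theta\in[0,1]^m$ is drawn from a prior $F$ with a positive density. A policy with finitely many signals is a family of measurable functions $\pi_s\ge0$ that sum to one. Signal $s$ has probability $p_s=\int\pi_s\,dF$ and, if $p_s>0$, posterior mean $\mu_s=p_s^{-1}\int\theta\,\pi_s\,dF$.

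The designer has an upper semicontinuous utility $u:[0,1]^m\to[0,1]$ and obtains
$$U(\pi)=\sum_s p_s\,u(\mu_s).$$
We call $p_su(\mu_s)$ the *value* of signal $s$. For an instance $\mathcal I=(F,u)$, let $\mathsf{OPT}_{\mathcal I}(K)$ be the maximum of $U$ over policies with at most $K$ signals. The maximum is attained (Chen et al., 2025, Lemma 4.1).

**Explainable policies.** A *convex-partitional* policy divides the cube into finitely many convex cells with disjoint interiors and reveals the cell. The posterior mean is then the $F$-weighted centroid of the cell. The policy is *rectangular* if the cells are axis-aligned boxes. It is a *power diagram* if it reveals which of finitely many distinct affine scores is highest. We ignore ties and other null sets.

**Definition 2.1 (Tree policy).** An *$r$-way tree* is a finite rooted tree in which each internal node has at most $r$ children, labeled by distinct affine scores. The state moves to the child with the highest score, and the policy reveals the leaf that it reaches. A $2$-way tree is *axis-aligned* if each node compares one coordinate with a threshold.

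Revealing the leaf is what makes the tree an explanation for the receiver. If paths could be hidden and several leaves could share a signal, then $2$-way trees would implement every power diagram by pairwise comparisons.

**Definition 2.2 (Price of explainability).** Let $\mathsf{OPT}^{r}_{\mathcal I}(K)$ be the supremum of $U$ over $r$-way trees with at most $K$ leaves. Define
$$\mathsf{PoE}^{r}(m,K)=\inf_{\mathcal I}\frac{\mathsf{OPT}^{r}_{\mathcal I}(K)}{\mathsf{OPT}_{\mathcal I}(K)},$$
where the infimum is over $m$-dimensional instances with $\mathsf{OPT}_{\mathcal I}(K)>0$. Larger values are better.

We write $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$.

## 3 Price of Explainability of Decision Trees

**Theorem 3.1 (PoE for general priors).**

- **Lower bound.** For every $m\ge1$, $r\ge2$, $K\ge1$ and instance $\mathcal I$, some $r$-way tree $\pi$ with at most $2r$ leaves satisfies
$$U(\pi)\ge\min\Big\{\frac1{m+1},\frac rK\Big\}\,\mathsf{OPT}_{\mathcal I}(K).$$

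- **Upper bound.** For every $m\ge5$, $K\ge2$ and $\varepsilon>0$, there are an instance with continuous $u$ and a $K$-cell power diagram $\pi^\circ$ with $U(\pi^\circ)>0$, such that for every $r\ge2$, every $r$-way tree $\pi$ of any size satisfies
$$U(\pi)\le\frac{r+\varepsilon}{K}\,U(\pi^\circ).$$
If $m\ge6$, one may instead take $u$ to be $\{0,1\}$-valued, with $U(\pi^\circ)=1$.

*Consequently, for $m\ge5$, $r\ge 2$ and $K\ge r(m+1)$,*
$$\mathsf{PoE}^{r}(m,K)=\frac rK .$$

The comparison policy $\pi^\circ$ is convex-partitional. The loss therefore comes from the tree structure, and not from determinism or convexity.

### 3.1 Proof of Theorem 3.1: Lower Bound Part

We use two lemmas, which adapt known facts and are proved in Appendix A. The first is a hierarchical form of $(m+1)$-pooling. The second is essentially Lemma 4.3 of Chen et al. (2025).

**Lemma 3.1.** *There are an optimal policy $\pi^*$ with at most $K$ signals and a tree $T$, with unrestricted branching, such that each signal of $\pi^*$ is sent within a single leaf of $T$, and at most $m+1$ signals are sent in each leaf.*

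**Lemma 3.2.** *Suppose a signal with probability $p>0$ and posterior mean $\mu$ is sent only within a convex set $R$. Then there is a set $H$, either a halfspace or all of $\mathbb R^m$, such that $R\cap H$ has centroid $\mu$ and $F(R\cap H)\ge p$.*

Take $\pi^*$ and $T$ from Lemma 3.1. Let leaf $i$ carry $n_i$ signals, the best of which has value $v_i$. Order the leaves so that $v_1\ge v_2\ge\cdots$, padding the list with zeros if necessary. Put $\Lambda=\max\{m+1,K/r\}$. Then $n_i\le\Lambda$ and $\sum_in_i\le r\Lambda$, so
$$\mathsf{OPT}_{\mathcal I}(K)\le\sum_in_iv_i\le r\Lambda v_r+\Lambda\sum_{i\le r}(v_i-v_r)=\Lambda\sum_{i\le r}v_i .$$

At each node of $T$, delete the children whose subtrees contain none of the first $r$ leaves, together with their scores. Contract nodes that are left with one child. This gives an $r$-way tree with at most $r$ leaves.

Deleting scores only enlarges the remaining regions, so the new leaf $i$ contains the old one. By Lemma 3.2, at most one further split of this leaf produces a leaf of value at least $v_i$. The final tree has at most $2r$ leaves and utility at least $\mathsf{OPT}_{\mathcal I}(K)/\Lambda$. ∎

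### 3.2 Proof of Theorem 3.1: Upper Bound Part

We first reduce the problem to one about finite point sets. We then build suitable point sets from two planar pieces.

**Definition 3.1 (Frame).** Pairwise disjoint nonempty finite sets $X_1,\dots,X_K\subset\mathbb R^d$ form a *frame* if their union $X$ can be ordered so that the following holds. For each $s$ and each $x\in X_s$, there is an affine function $g_x$ with
$$g_x(x)=1,\qquad g_x=0\ \text{ on }X_s\setminus\{x\},\qquad g_x(y)\le0\ \text{ for all }y\in X\text{ after }x.$$

**Definition 3.2 (Cuttable pair).** A pair $(S^+,S^-)$ of disjoint nonempty subsets of $[K]$ is *cuttable* if there is an affine function $h\not\equiv0$ such that, for each $s\in S^\pm$, either $\pm h>0$ on all of $X_s$ or $h=0$ on all of $X_s$.

**From frames to instances.** The next lemma shows that every frame gives an instance in which valuable cells are as hard to separate as the sets of the frame.

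**Lemma 3.3.** *Let $X_1,\dots,X_K$ be a frame in $\mathbb R^d$, with $K\ge2$, and let $\varepsilon>0$. There are a $d$-dimensional instance with continuous $u$ and a $K$-cell power diagram $\pi^\circ$ with $U(\pi^\circ)>0$ that have the following property. For every convex-partitional policy $\pi$, there are a set $S\subseteq[K]$ and distinct cells $L_s$ of $\pi$, for $s\in S$, such that:*

*(a) $U(\pi)\le\frac{|S|+\varepsilon}{K}\,U(\pi^\circ)$.*

*(b) Let $S^+,S^-\subseteq S$ be disjoint and nonempty. If a hyperplane weakly separates the cells indexed by $S^+$ from those indexed by $S^-$, then $(S^+,S^-)$ is cuttable.*

*The same holds in dimension $d+1$ with $\{0,1\}$-valued $u$ in place of continuous $u$, and with $U(\pi^\circ)=1$.*

*Proof.* After an affine change of coordinates, $X\subset(0,1)^d$. Let $N=|X|$. Fix $\kappa\in(0,1)$ with
$$\frac{(N+2)\kappa}{1-\kappa}\le\frac{\varepsilon}{2K},$$
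and put $\tau=\kappa/(2N)$. We choose three more parameters $M$, $\delta$ and $\eta$, in this order.

*Step 1: weights.* If $x$ is the $i$th point of $X$, put $w_x=M^i$ and $\ell_x=g_x/w_x$. Let $x$ and $y$ lie in different sets. Then $w_y\ell_x(y)$ is nonpositive if $y$ comes after $x$, and is $O(1/M)$ otherwise. Fix $M$ so large that it is always less than $\tau$.

*Step 2: stretching.* Let $c_s$ be the average of the points of $X_s$. For $x\in X_s$, put $x'=x+\delta(x-c_s)$, and let $X'_s=\{x':x\in X_s\}$. Fix $\delta>0$ so small that the points $x'$ are distinct, lie in the open cube, and satisfy
$$\begin{aligned}
\big|w_y\ell_x(y')-\mathbf 1\{x=y\}\big|&<\tau&&\text{if }x,y\text{ are in the same set},\\
w_y\ell_x(y')&<\tau&&\text{otherwise}.
\end{aligned}\tag{1}$$

We have $x=(x'+\delta c_s)/(1+\delta)$, and $c_s$ is also the average of $X'_s$. So each $x\in X_s$ is a convex combination of the points of $X'_s$ with all coefficients positive. Hence, for affine $h$,
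$$h\ge0\text{ on }X'_s\quad\Longrightarrow\quad h>0\text{ on }X_s\ \text{ or }\ h=0\text{ on }X_s.\tag{2}$$

*Step 3: the instance.* Let $B_x$ be the closed ball of radius $\eta$ around $x'$. Let $\nu$ be the measure that spreads mass $w_x$ uniformly over each $B_x$, plus $\eta$ times Lebesgue measure on the cube. The prior $F$ is $\nu$ normalized.

Let $\pi^\circ$ be the power diagram of the scores $f_s=\sum_{x\in X_s}\ell_x$, with cells $P_s$ and centroids $\mu_s$. By (1), $w_yf_s(y')$ exceeds $1-N\tau>1/2$ if $y\in X_s$, and is below $N\tau<1/2$ otherwise. So for small $\eta$, the interior of $P_s$ contains $B_y$ for all $y\in X_s$.

As $\eta\to0$, integrals against $\nu$ converge to weighted sums over the points $y'$. By (1), for all small $\eta$, all $s$ and all $x\in X_s$,
$$\int_{P_s}\ell_x\,d\nu>1-\kappa,\qquad\int(\ell_x)_+\,d\nu<1+\kappa,\qquad\int_{[0,1]^d\setminus B_x}(\ell_x)_+\,d\nu<\kappa.\tag{3}$$
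Fix $\eta$ small enough for this and for Step 5 below.

The centroids $\mu_s$ are distinct, since each is interior to its cell. The first inequality in (3) says that $\nu(P_s)\ell_x(\mu_s)>1-\kappa$. We can therefore choose pairwise disjoint closed balls $D_s$ around the points $\mu_s$ such that
$$\nu(P_s)\,\ell_x(\mu)>1-\kappa\qquad\text{for all }\mu\in D_s,\ x\in X_s.\tag{4}$$

Let $c=\min_sF(P_s)$. Let $u\ge0$ be continuous and zero outside $\bigcup_sD_s$, with $\max_{D_s}u=u(\mu_s)=c/F(P_s)$. Then $U(\pi^\circ)=Kc$.

*Step 4: proof of (a).* Let $A$ be a union of cells of $\pi$ whose centroids lie in $D_s$. These cells contribute at most $c\,\nu(A)/\nu(P_s)$ to $U(\pi)$. For each $x\in X_s$, the function $\ell_x$ is affine, so (4) gives
$$(1-\kappa)\,\frac{\nu(A)}{\nu(P_s)}\le\int_A\ell_x\,d\nu .\tag{5}$$
By (3), the right side is less than $1+\kappa$. It is less than $\kappa$ if $A$ misses $B_x$.

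Put $s$ in $S$ if some cell with centroid in $D_s$ meets $B_x$ for every $x\in X_s$. Let $L_s$ be one such cell. The cells $L_s$ are distinct because the balls $D_s$ are disjoint.

If $s\in S$, the cells with centroid in $D_s$ contribute at most
$$c\,\frac{1+\kappa}{1-\kappa}\le c\Big(1+\frac{\varepsilon}{2K}\Big).$$
If $s\notin S$, each such cell misses one of at most $N$ balls. Grouping the cells by a missed ball bounds their contribution by $cN\kappa/(1-\kappa)\le c\varepsilon/(2K)$. Summing over $s$ gives $U(\pi)\le c(|S|+\varepsilon/2)$, which implies (a).

*Step 5: proof of (b).* Fix a pair $(S^+,S^-)$ that is not cuttable. We claim that for small $\eta$ there is no affine $h$ with unit gradient such that, for all $s\in S^\pm$ and $x\in X_s$, we have $\pm h\ge0$ at some point of $B_x$.

Suppose such functions exist along a sequence $\eta\to0$. Each vanishes somewhere in the cube, so a subsequence converges. The limit $h$ has unit gradient and satisfies $\pm h\ge0$ on $X'_s$ for $s\in S^\pm$. By (2) the pair is cuttable, a contradiction.

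There are finitely many pairs, so one choice of $\eta$ serves them all. Since $L_s$ meets every ball $B_x$ with $x\in X_s$, this proves (b).

The version with binary utility is proved in Appendix A.3. ∎

**Building frames.** Call a sequence $Y_1,\dots,Y_K$ of nonempty, affinely independent sets in $\mathbb R^p$ *peelable* if, for each $s$, some affine function $h_s$ vanishes on $Y_s$ and is positive on $Y_t$ for all $t>s$.

Let $(Y_s)$ be peelable in $\mathbb R^p$, let $(Z_s)$ be peelable in $\mathbb R^q$, and let $\sigma$ be a permutation of $[K]$. Their *$\sigma$-join* is the family
$$X_s=\{(y,0,0):y\in Y_s\}\cup\{(0,z,1):z\in Z_{\sigma(s)}\}\subset\mathbb R^p\times\mathbb R^q\times\mathbb R .$$
The two flats $\{(y,0,0)\}$ and $\{(0,z,1)\}$ together affinely span $\mathbb R^{p+q+1}$.

**Lemma 3.4.** *Every $\sigma$-join of two peelable sequences is a frame.*

*Proof.* The sets $X_s$ are pairwise disjoint by peelability. Order the points by listing the copies of $Y_1,\dots,Y_K$, followed by the copies of $Z_1,\dots,Z_K$.

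Let $y_0\in Y_s$. By affine independence, some affine $f$ equals $1$ at $y_0$ and $0$ on the rest of $Y_s$. For large $C$, the function $f-Ch_s$ has the same values on $Y_s$ and is nonpositive on all later sets $Y_t$. Write it as $\alpha\cdot y+\beta$, and extend it to
$$g(y,z,t)=\alpha\cdot y+\beta(1-t).$$
This function vanishes on the whole second flat, so it satisfies Definition 3.1.

Points of the second flat are handled in the same way. There we use the extension $\alpha\cdot z+\beta t$, which vanishes on the first flat. ∎

**A family that can be peeled in only one order.** The permutation in Lemma 3.4 is arbitrary. We exploit this with the following family.

**Lemma 3.5.** *For every $d\ge2$ and $K\ge2$, there is a peelable sequence $Y_1,\dots,Y_K$ in $\mathbb R^d$ with these properties:*

*(i) Any two of the sets together affinely span $\mathbb R^d$.*

*(ii) Let $i<j<n$. Suppose an affine function $h$ is nonnegative on $Y_j$ and nonpositive on $Y_i\cup Y_n$, or is nonnegative on $Y_n$ and nonpositive on $Y_i\cup Y_j$. Then $h$ has a zero in each of $Y_i$, $Y_j$ and $Y_n$.*

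*Proof.* First let $d=2$. Put
$$b_s=(1,s)\quad(s\le K+1),\qquad a_s=-\rho_s\,(1,s+\tfrac12)\quad(s\le K),$$
with $\rho_s>0$, and let $Y_s=\{a_s,b_s\}$. Let $T_s$ be the triangle with vertices $a_s,b_s,b_{s+1}$.

The origin lies strictly between $a_s$ and the midpoint of $b_s$ and $b_{s+1}$, so it is interior to $T_s$. We can therefore choose $\rho_1,\rho_2,\dots$ in turn, each so small that
$$a_n\in\operatorname{int}T_i\qquad\text{for all }i<n.$$

Let $h_s$ be the affine function that vanishes at $a_s$ and $b_s$ and equals $1$ at $b_{s+1}$. It is positive on the interior of $T_s$, and $h_s(b_t)=t-s$. So the sequence is peelable. Property (i) holds because $a_s,b_s,b_t$ are not collinear for $s\ne t$.

For (ii), consider the first case. The point $b_j$ lies strictly between $b_i$ and $b_n$, so the sign conditions force $h(b_i)=h(b_j)=h(b_n)=0$.

In the second case, $a_n$ is interior to $T_i$, which is contained in the triangle with vertices $a_i,b_i,b_j$. So $a_n$ is a convex combination of these three points with positive coefficients. The sign conditions force $h$ to vanish at $a_i$, $b_i$, $b_j$ and $a_n$.

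For $d>2$, place this construction in the first two coordinates, and add the points $b_s+e_3,\dots,b_s+e_d$ to $Y_s$, where $e_k$ is the $k$th unit vector. The sets remain affinely independent. The functions $h_s$, applied to the first two coordinates, still show peelability. Properties (i) and (ii) persist. ∎

**Completing the proof.** Let $m\ge5$. Take the sequences of Lemma 3.5 in $\mathbb R^2$ and in $\mathbb R^{m-3}$, and form their $\sigma$-join with the reversal $\sigma(s)=K+1-s$. By Lemma 3.4, this is a frame in $\mathbb R^m$.

**Lemma 3.6.** *In this frame, no pair $(\{s\},\{t,t'\})$ with $s,t,t'$ distinct is cuttable.*

*Proof.* Suppose $h$ cuts the pair. If $s$ is not the smallest of the three indices, apply Lemma 3.5(ii) to the restriction of $h$ to the first flat. If $s$ is the smallest, then $\sigma(s)$ is the largest of the three images, and we apply Lemma 3.5(ii) on the second flat.

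In either case, $h$ has a zero in each of $X_s$, $X_t$ and $X_{t'}$. By Definition 3.2, it vanishes on all three sets. By Lemma 3.5(i), it then vanishes on both flats. So $h\equiv0$, a contradiction. ∎

Apply Lemma 3.3 to this frame. Let $\pi$ be an $r$-way tree, and let $S$ and the leaves $L_s$ be as in that lemma.

Suppose that $|S|>r$, and consider the lowest common ancestor of the leaves $L_s$. It has at most $r$ children. So one child contains two of these leaves, say $L_t$ and $L_{t'}$. By the choice of the ancestor, another child contains a leaf $L_s$.

The regions of these two children are convex and have disjoint interiors, so a hyperplane weakly separates them. By Lemma 3.3(b), the pair $(\{s\},\{t,t'\})$ is cuttable. This contradicts Lemma 3.6.

Hence $|S|\le r$, and Lemma 3.3(a) gives the upper bound. For $m\ge6$, apply the binary version of Lemma 3.3 to the frame in $\mathbb R^{m-1}$.

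Finally, $U(\pi^\circ)\le\mathsf{OPT}_{\mathcal I}(K)$, so letting $\varepsilon\to0$ gives $\mathsf{PoE}^r(m,K)\le r/K$. For $K\ge r(m+1)$, the tree of Section 3.1 has at most $2r\le K$ leaves and matches this bound. ∎

The argument used only that the children of a node are convex with disjoint interiors. So the upper bound also holds if each node may divide its region into $r$ arbitrary convex pieces.

### 3.3 Dimensions Three and Four

Two skew planes do not fit below dimension five. Two skew lines fit in dimension three, and they already rule out a guarantee independent of $K$.

**Theorem 3.2.** *For $m\in\{3,4\}$ and every $K\ge2$, there are an instance and a $K$-cell power diagram $\pi^\circ$ with $U(\pi^\circ)>0$ such that every $2$-way tree $\pi$, of any size, satisfies $U(\pi)\le\frac8{\sqrt K}U(\pi^\circ)$. In particular, $\mathsf{PoE}^2(m,K)\le8/\sqrt K$.*

*Proof.* Let $Y_s=\{s\}\subset\mathbb R$. For $m=3$, let $Z_s=\{s\}\subset\mathbb R$. For $m=4$, let $Z_s=\{(s,0),(s,1)\}\subset\mathbb R^2$. These sequences are peelable, so every $\sigma$-join is a frame in $\mathbb R^m$. Any two of its sets together affinely span $\mathbb R^m$.

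Suppose $h$ cuts $(S^+,S^-)$, and let $s\in S^+$ and $t\in S^-$. The function $h$ cannot vanish on both $X_s$ and $X_t$. Hence it is strictly larger at every point of $X_s$ than at every point of $X_t$.

Restricting $h$ to the line through the sets $Y_s$ shows that $S^+$ lies entirely before or entirely after $S^-$. Restricting it to the first axis of the second flat shows the same for $\sigma(S^+)$ and $\sigma(S^-)$. Call a division with both properties a *clean division*.

Call $S\subseteq[K]$ *separable* if $|S|\le1$, or if $S$ has a clean division into two nonempty separable sets. Equivalently, $\sigma$ restricted to $S$ is a separable permutation (Bose et al., 1998). Subsets of separable sets are separable.

Let $\pi$ be a $2$-way tree, and take $S$ from Lemma 3.3. For any subset of $S$ with at least two elements, the split at the lowest common ancestor of its leaves gives a clean division, by Lemma 3.3(b). By induction, $S$ is separable.

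It remains to choose $\sigma$ with no large separable set. We use a standard first-moment bound (cf. Albert, 2007). A separable ordering of $j$ elements is specified by an ordered binary tree with $j$ leaves and one sign at each internal node. So there are at most $4^j2^j=8^j$ of them.

For uniformly random $\sigma$ and $j=\lceil8\sqrt K\rceil$, the expected number of separable sets of size $j$ is therefore at most
$$\binom Kj\frac{8^j}{j!}\le\frac{(8K)^j}{(j!)^2}\le\Big(\frac{8e^2K}{j^2}\Big)^j<1 .$$
So for some $\sigma$, every separable set has size at most $j-1$. Apply Lemma 3.3 with $\varepsilon=8\sqrt K-(j-1)>0$. ∎

## 4 Axis-Aligned Trees under the Uniform Prior

The priors of Section 3 place mass at many different scales. We now show that under the uniform prior, even axis-aligned trees have a guarantee independent of $K$.

Define $\mathsf{PoE}^{\mathrm{axis}}_{\mathrm{unif}}(m,K)$ and $\mathsf{PoE}^{\mathrm{rect}}_{\mathrm{unif}}(m,K)$ as in Definition 2.2, with $F$ uniform, using axis-aligned trees and rectangular policies respectively. The first is at most the second.

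**Theorem 4.1 (PoE for the uniform prior).** *Let $F$ be uniform on $[0,1]^m$.*

- **Lower bound.** For every $u$ and $K$, some axis-aligned tree with at most $(2m+1)K$ leaves has utility at least $8^{-m}\mathsf{OPT}_{\mathcal I}(K)$. Moreover, for $K\ge2m+1$,
$$\mathsf{PoE}^{\mathrm{axis}}_{\mathrm{unif}}(m,K)\ge\frac{8^{-m}}{4m+2}.$$

- **Upper bound.** There is a $\{0,1\}$-valued $u$ with $\mathsf{OPT}_{\mathcal I}(2^m)=1$ for which every rectangular policy has utility at most $(2/3)^m$. Hence $\mathsf{PoE}^{\mathrm{rect}}_{\mathrm{unif}}(m,K)\le(2/3)^m$ for $K\ge2^m$.

Theorem 4.3 of Chen et al. (2025) gives $\mathsf{PoE}^{\mathrm{rect}}_{\mathrm{unif}}(m,K)=O(\sqrt m\,(2/e)^m)$ for all $K\ge2$. Together with our lower bound, it shows that both prices are $2^{-\Theta(m)}$ throughout the range $K\ge2m+1$.

The lower bound uses two interleaved partitions of $(0,1)$. For $k\ge0$, let
$$t_k=4^{-k}/2,\qquad I_k=[t_k/16,\;t_k],\qquad \bar I_k=1-I_k,$$
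and let $I_*=[1/8,7/8]$. The *even* partition consists of $I_k$ and $\bar I_k$ for even $k$. The *odd* partition consists of $I_*$ together with $I_k$ and $\bar I_k$ for odd $k$.

To each of these intervals we attach a function on $[0,1]$:
$$\varphi_{I_k}(x)=\frac4{t_k}e^{-4x/t_k},\qquad\varphi_{\bar I_k}(x)=\varphi_{I_k}(1-x),\qquad\varphi_{I_*}(x)=1.$$
Each is the exponential of an affine function and has integral at most $1$. For $x\in I$, let $\operatorname{len}_I(x)$ be the length of the largest subinterval of $I$ centered at $x$.

**Lemma 4.1.** *Every $x\in(0,1)$ lies in an interval $I$ of one of the two partitions with $\operatorname{len}_I(x)\,\varphi_I(x)\ge1/4$.*

*Proof.* For $x\in[1/4,3/4]$, take $I_*$. Otherwise we may assume $x<1/4$ by symmetry. Choose $k\ge0$ with $y=x/t_k\in[1/8,1/2]$. Then
$$\operatorname{len}_{I_k}(x)\,\varphi_{I_k}(x)=8\,(y-\tfrac1{16})\,e^{-4y}.$$
This is log-concave in $y$, so its minimum on $[1/8,1/2]$ is at an endpoint. The endpoint values are $\frac12e^{-1/2}$ and $\frac72e^{-2}$, and both exceed $1/4$. ∎

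*Proof of Theorem 4.1.* For the lower bound, take an optimal policy with at most $K$ signals. Its posterior means $\mu_s$ lie in the open cube. Apply Lemma 4.1 to each coordinate of $\mu_s$, and let $Q_s$ be the product of the resulting intervals.

For a box $Q=I^1\times\dots\times I^m$, put $\varphi_Q(\theta)=\prod_i\varphi_{I^i}(\theta_i)$. The largest box $R_s\subseteq Q_s$ centered at $\mu_s$ satisfies
$$\operatorname{Vol}(R_s)\,\varphi_{Q_s}(\mu_s)\ge4^{-m}.$$
Each $\varphi_Q$ is convex and positive, so Jensen's inequality gives
$$\sum_sp_s\,\varphi_Q(\mu_s)\le\int_{[0,1]^m}\varphi_Q(\theta)\,d\theta\le1.$$
Therefore, for every box $Q$ that occurs,
$$\sum_{s:\,Q_s=Q}p_su(\mu_s)\le\max_{s:\,Q_s=Q}\frac{u(\mu_s)}{\varphi_Q(\mu_s)}\le4^m\max_{s:\,Q_s=Q}\operatorname{Vol}(R_s)\,u(\mu_s).\tag{6}$$

Choosing the even or the odd partition in each coordinate gives $2^m$ product grids, and each $Q_s$ belongs to exactly one of them. The signals of some grid carry at least a $2^{-m}$ fraction of the optimal utility. In each occupied box of that grid, select an $R_s$ that attains the last maximum in (6). At most $K$ boxes are selected, and their values $\operatorname{Vol}(R_s)u(\mu_s)$ sum to at least $8^{-m}\mathsf{OPT}_{\mathcal I}(K)$.

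Any two or more distinct boxes of a product grid can be divided into two nonempty groups by a grid hyperplane, which cuts none of them. So any $n$ selected boxes can be placed in separate leaves of an axis-aligned tree with $n$ leaves. At most $2m$ further splits in each leaf make $R_s$ itself a leaf. This uses at most $(2m+1)n$ leaves and proves the first claim.

If only $K\ge 2m+1$ leaves are allowed, keep at most $\lfloor K/(2m+1)\rfloor$ selected boxes, the most valuable ones. Since $\lfloor K/(2m+1)\rfloor\ge K/(4m+2)$, they retain at least a $1/(4m+2)$ fraction of the value.

For the upper bound, we take a product of Example 2.1 of Chen et al. (2025). Let $u$ be the indicator of $\{1/3,2/3\}^m$. Independently for each coordinate $i$, send the bit $1$ with probability $\theta_i$. Every resulting posterior mean lies in $\{1/3,2/3\}^m$, so $\mathsf{OPT}_{\mathcal I}(2^m)=1$.

Let $R\subseteq[0,1]^m$ be a box centered at a point of $\{1/3,2/3\}^m$. Exactly half of each side of $R$ lies in $[1/3,2/3]$, so
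$$\operatorname{Vol}(R)=2^m\operatorname{Vol}\big(R\cap[1/3,2/3]^m\big).$$
Summing over boxes with disjoint interiors bounds the utility by $2^m3^{-m}$. ∎

## 5 Conclusions

Convex partitions and decision trees coincide in one dimension, but their guarantees can be very different in higher dimensions. Over general priors, for $m\ge5$ and $K\ge r(m+1)$, an $r$-way tree secures exactly an $r/K$ fraction of the optimum in the worst case, and additional leaves do not help. Under the uniform prior, axis-aligned trees with $K\ge2m+1$ leaves lose a factor that is singly exponential in $m$ and independent of $K$.

Three questions remain open. We do not know whether hyperplane trees have a guarantee independent of $K$ in the plane. For $m\in\{3,4\}$ and $K\ge2(m+1)$, we have only placed their PoE between $2/K$ and $8/\sqrt K$. For the uniform prior and large $K$, we have only placed the base of the exponential between $1/8$ and $2/3$.

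## Appendix A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.1

Let $\mu_1,\dots,\mu_k$, with $k\le K$, be the posterior means of an optimal policy. Let $\mathcal P$ be the set of probability vectors of policies $(\pi_s)_{s\in[k]}$ that satisfy $\int(\theta-\mu_s)\pi_s\,dF=0$ for all $s$. Zero probabilities are allowed.

The set $\mathcal P$ is convex. It is compact because the set of such policies is weak-\* compact in $L^\infty(F)^k$. Choose an extreme point $p$ of $\mathcal P$ that maximizes $\sum_sp_su(\mu_s)$. Let $\pi^*$ be a policy that induces $p$, and discard its signals of probability zero.

We grow $T$ from the root. Each node has a region $R$ and a set $S$ of signals with $\sum_{s\in S}\pi^*_s=\mathbf 1_R$ almost everywhere. A node with $|S|\le m+1$ is a leaf.

Suppose $|S|>m+1$, and consider the convex set
$$\mathcal Z=\Big\{\Big(\int(1,\theta)\,q_s\,dF\Big)_{s\in S}\;:\;q_s\ge0,\ \sum_{s\in S}q_s=\mathbf 1_R\Big\}.$$
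It lies in the affine space $\mathcal A$ of tuples that sum to $\int_R(1,\theta)\,dF$. It contains the point $z=(p_s(1,\mu_s))_{s\in S}$.

Since $|S|>m+1$, some $\alpha\ne0$ satisfies $\sum_{s\in S}\alpha_s(1,\mu_s)=0$. If $z$ were interior to $\mathcal Z$ relative to $\mathcal A$, then $z\pm t\,(\alpha_s(1,\mu_s))_{s\in S}$ would lie in $\mathcal Z$ for small $t>0$. Leaving the other signals unchanged would give $p\pm t\alpha\in\mathcal P$. This contradicts the extremality of $p$.

So some linear functional that is nonconstant on $\mathcal A$ is maximized over $\mathcal Z$ at $z$. It has the form $\sum_{s\in S}\int\ell_sq_s\,dF$, for affine functions $\ell_s$ that are not all equal. Maximality forces $\pi_s^*=0$ almost everywhere on $\{\ell_s<\max_{t\in S}\ell_t\}$.

Split $R$ using the distinct functions among the $\ell_s$ as scores, and pass each signal $s$ to the child with score $\ell_s$. Ties between distinct scores are null, so the invariant is preserved. Every child receives fewer signals than its parent, so the process ends. ∎

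### A.2 Proof of Lemma 3.2

Let $q(\theta)$ be the probability of sending the signal at state $\theta$. For $\lambda\in\mathbb R^m$, define
$$J(\lambda)=\int_R\big(1+\lambda\cdot(\theta-\mu)\big)_+\,dF .$$

For $\lambda\ne0$, the function $\lambda\cdot(\theta-\mu)$ has integral zero against $q\,dF$ and is nonzero almost everywhere. So its positive part has positive integral. By compactness of the unit sphere, $J(\lambda)\ge c\|\lambda\|$ for some $c>0$. Hence $J$ has a minimizer $\lambda^*$.

Let $H=\{\theta:1+\lambda^*\cdot(\theta-\mu)\ge0\}$. Hyperplanes are null, so $J$ is differentiable, and the first-order condition reads $\int_{R\cap H}(\theta-\mu)\,dF=0$. It follows that
$$F(R\cap H)=J(\lambda^*)\ge\int\big(1+\lambda^*\cdot(\theta-\mu)\big)\,q\,dF=p>0 .$$
In particular, $R\cap H$ has centroid $\mu$. ∎

### A.3 Proof of Lemma 3.3 with Binary Utility

We use one extra dimension to make the probabilities of the cells of $\pi^\circ$ nearly equal.

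Identify $\mathbb R^d$ with a hyperplane $\Pi\subset\mathbb R^{d+1}$, and choose a point $o\notin\Pi$. Choose coordinates so that $X$ and $o$ lie in $(0,1)^{d+1}$. Carry out Steps 1 and 2 within $\Pi$, and extend each $\ell_x$ affinely by setting $\ell_x(o)=0$. The balls $B_x$ are now $(d+1)$-dimensional.

For $t\ne s$, the function $f_s-f_t$ vanishes at $o$ and is positive on $X'_s$. So the open segment from $o$ to a point of $X'_s$ lies in the interior of $P_s$. Choose a ball $B_s^*\subset \operatorname{int}P_s$ all of whose points are within distance $\eta$ of $o$, and let $B^*=\bigcup_sB_s^*$.

Put $W_s=\sum_{x\in X_s}w_x$ and $W=2\max_sW_s$. Add mass $W-W_s$ to $\nu$, spread uniformly over $B_s^*$. Since $\ell_x(o)=0$, the inequalities (3) still hold for small $\eta$. Moreover, $\nu(P_s)\to W$ as $\eta\to0$, so $F(P_s)\to1/K$.

Let $\psi$ be the affine function with $\psi=0$ on $\Pi$ and $\psi(o)=1$. As $\eta\to0$,
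$$\int_{P_s}\psi\,d\nu\to W-W_s\ge\frac W2,\qquad\int_{[0,1]^{d+1}\setminus B^*}\psi_+\,d\nu\to0 .$$
Take $\eta$ so small that the first integral exceeds $W/4$ and the second is below $\kappa W/4$. Then take the balls $D_s$ so small that (4) holds and $\nu(P_s)\psi>W/4$ on $D_s$. Arguing as in (5), the cells with centroid in $D_s$ that miss $B^*$ have total mass at most $\kappa\,\nu(P_s)$.

Let $u$ be the indicator of $\bigcup_sD_s$, so that $U(\pi^\circ)=1$. Define $S$ as in Step 4, now requiring that $L_s$ also meet $B^*$. For $s\notin S$, the cells with centroid in $D_s$ have total probability at most $\frac{(N+1)\kappa}{1-\kappa}F(P_s)$. The estimate for $s\in S$ is unchanged. Hence
$$U(\pi)\le(|S|+\varepsilon/2)\max_sF(P_s).$$
This implies (a) once $\eta$ is so small that $K\max_sF(P_s)\le(K+\varepsilon)/(K+\varepsilon/2)$.

For (b), repeat Step 5 with the added condition that $h$ is nonnegative at some point of $B^*$ and nonpositive at some point of $B^*$. A separating hyperplane satisfies this condition, because every $L_s$ meets $B^*$. The limit function $h$ then has $h(o)=0$. Since $h\not\equiv0$, its restriction to $\Pi$ is not identically zero. By (2), this restriction cuts $(S^+,S^-)$. ∎
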